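# Blind Deconvolution of Two Submodular Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infimal convolution of two submodular set functions on an $n$-element set is a function on $\{0,1,2\}^n$ and a basic example of L$_2$-convexity. We study what can be computed from its values alone. If the factors, normalized to vanish on the empty set, have no nontrivial common separator, then $O(n^3)$ evaluations yield the unordered pair of their greedy vectors for any ordering. This leads to a description of all deconvolutions into submodular set functions. If, in addition, the factors take different values on the ground set, they are unique up to order and can be evaluated in polynomial time.

Without either assumption, a rational-valued convolution can be minimized in strongly polynomial time, even though evaluating a factor may take exponentially many evaluations. The restriction to set functions is sharp. For L$^\natural$-convex factors on $\{0,\dots,k_1\}^n$ and $\{0,\dots,k_2\}^n$ with $k_1,k_2\ge1$, minimization takes exponentially many evaluations unless $k_1=k_2=1$.

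## 1 Introduction

L$_2$-convex functions form the dual side of the theory of polymatroid intersection in discrete convex analysis [12]. They are defined by a representation, namely as convolutions of two L-convex functions. Murota and Tamura [13] gave an optimality criterion and a proximity theorem that mention only the values of the convolution. Tamura [15] showed that the factors can be chosen so that the convolution is attained, and derived both theorems by treating each factor separately.

These results do not say to what extent the factors are determined by the convolution, or how to find them. Nor do they give an efficient minimization method when the factors are unknown, since the optimality criterion consists of exponentially many inequalities. This paper answers these questions for the convolution of two submodular set functions.

Let $V$ be a set of $n\ge1$ elements, and let $\chi_X$ be the characteristic vector of $X\subseteq V$. A function $\rho:2^V\to\mathbf R$ is *submodular* if
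$$\rho(P)+\rho(Q)\ge\rho(P\cap Q)+\rho(P\cup Q)\qquad(P,Q\subseteq V).$$
We always assume $\rho(\emptyset)=0$. The *convolution* $g=\rho_1\Box\rho_2$ of two submodular functions is
$$g(p)=\min\{\rho_1(P)+\rho_2(Q)\mid \chi_P+\chi_Q=p\}\qquad(p\in\{0,1,2\}^V).\tag{1}$$
For matroid rank functions, $g(\chi_Y)$ is the largest size of a common independent subset of $Y$. This is the motivating example in [15]. A *deconvolution* of $g$ means an ordered pair of submodular set functions satisfying (1). An algorithm may evaluate $g$ at any point of $\{0,1,2\}^V$. It is told neither the factors nor the sets attaining the minimum.

The sum $\sigma=\rho_1+\rho_2$ is available, because $\sigma(X)=g(2\chi_X)$. A set $U$ with $\sigma(U)+\sigma(V\setminus U)=\sigma(V)$ is a *separator*. It satisfies
$$\rho_i(X)=\rho_i(X\cap U)+\rho_i(X\setminus U)\qquad(X\subseteq V,\ i=1,2).$$
The minimal nonempty separators, called *components*, partition $V$ (see [7]). We call $g$ *connected* if $V$ is its only component. In general $g$ is a direct sum of connected convolutions, which can be deconvolved and minimized independently. The components can be found with $O(n^2)$ evaluations (Proposition 8).

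Connectedness alone does not make the factors unique.

**Example 1** Let $V=\{1,2\}$. For $a,b\ge0$, let $[a,b]$ be the submodular function with values $0,a,b,0$ on $\emptyset,\{1\},\{2\},V$. Both $[1,0]\Box[0,1]$ and $[1,1]\Box[0,0]$ equal the connected function $\max\{|p(1)-p(2)|-1,\,0\}$. ∎

For an ordering $L=(v_1,\dots,v_n)$ of $V$, the *greedy vector* $z^i_L$ of $\rho_i$ is given by
$$z^i_L(v_k)=\rho_i(\{v_1,\dots,v_k\})-\rho_i(\{v_1,\dots,v_{k-1}\}).$$
The main result recovers the factors along any maximal chain, up to a single interchange.

**Theorem 2** *Let $g=\rho_1\Box\rho_2$ be connected. For any ordering $L$, the unordered pair $\{z^1_L,z^2_L\}$ can be computed deterministically with $O(n^3)$ evaluations of $g$ and polynomially many arithmetic operations and comparisons. If moreover $\rho_1(V)<\rho_2(V)$, then the deconvolution is unique up to order, and $\rho_1(X)$ and $\rho_2(X)$ can be computed within the same bounds for any $X\subseteq V$.*

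No genericity or strict submodularity is assumed.

Our first application determines all deconvolutions. Let $\Gamma$ be the graph whose vertices are the sets $X$ with $\rho_1(X)\ne\rho_2(X)$. Two vertices are adjacent if they are comparable under inclusion, or if they can be named $P$ and $Q$ so that
$$\rho_1(P)+\rho_2(Q)<\tfrac12\bigl(\sigma(P\cap Q)+\sigma(P\cup Q)\bigr).\tag{2}$$

**Theorem 3** *Let $g=\rho_1\Box\rho_2$ be connected. Its deconvolutions are exactly the pairs obtained by interchanging $\rho_1(X)$ and $\rho_2(X)$ for all $X$ in a union of connected components of $\Gamma$.*

The second application needs no assumption on separators or on $\rho_i(V)$.

**Theorem 4** *The convolution $g$ of any two rational-valued submodular set functions can be minimized in deterministic strongly polynomial time from evaluations of $g$ alone.*

Write $x(X)=\sum_{v\in X}x(v)$ and $\mathrm P(\rho)=\{x\in\mathbf R^V\mid x(X)\le\rho(X)\ (X\subseteq V)\}$.

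**Corollary 5** *Suppose that $\rho_1,\rho_2$ are integer-valued and bounded in absolute value by a given integer $M$. A rational linear function can be optimized over $\mathrm P(\rho_1)\cap\mathrm P(\rho_2)$ from evaluations of $\rho_1\Box\rho_2$ alone, in time polynomial in $n$ and the encoding lengths of $M$ and the objective.*

Theorem 4 cannot be proved by first constructing an oracle for a factor.

**Theorem 6** *For every even $n\ge4$, there are sets $Z,Z'\subseteq V$ and a family of connected convolutions with the following properties. Each member has $\rho_1(V)=\rho_2(V)$ and a deconvolution that is unique up to order. Any randomized algorithm that, on every member, returns one of the pairs $(\rho_i(Z),\rho_i(Z'))$, $i=1,2$, with probability greater than $1/2$ needs at least $2^{n/2+1}-2$ evaluations in the worst case.*

Finally, we show that Theorem 4 fails on every larger pair of cubes. A function $h:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *L$^\natural$-convex* if $(p_0,p)\mapsto h(p-p_0\mathbf 1)$ is submodular on $\mathbf Z\times\mathbf Z^V$. This is L-convexity with one coordinate fixed. The L$^\natural$-convex functions with domain $\{0,1\}^V$ are the submodular set functions, up to additive constants. As in (1), put $(g_1\Box g_2)(p)=\inf_q\{g_1(q)+g_2(p-q)\}$.

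**Theorem 7** *Let $n\ge24$ be even. Consider the convolutions $g=g_1\Box g_2$ of integer-valued L$^\natural$-convex functions under either one of the following conditions.*

(a) *$\mathrm{dom}\,g_i=\{0,\dots,k_i\}^V$, where $k_1,k_2\ge1$ are fixed and $(k_1,k_2)\ne(1,1)$.*

(b) *$\mathrm{dom}\,g=\{0,1,2\}^V$, and the domains of the factors are unspecified boxes.*

*Any randomized algorithm that minimizes every such $g$ with probability at least $1/2$ needs at least $\frac12e^{n/2304}-1$ evaluations in the worst case.*

The closest algorithmic work concerns restricted oracles for matroid intersection. Bérczi, Király, Yamaguchi and Yokoi [3] solved the weighted problem from the sum of the two rank functions. Oki [14] solved it from their minimum, following Bárász et al. [1]. Neither oracle suffices for general submodular functions. The sum does not determine the intersection of the polyhedra. With the minimum, exponentially many queries are needed both for minimization [2] and for linear optimization [1] (see also [14]). Corollary 5 shows that the convolution does suffice.

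Convolution is also multiplication of tropical polynomials, whose factorization is NP-hard in general; see [10, 11] for this and for tractable classes of explicitly given polynomials. From this viewpoint, Theorem 2 is an analogue of the black-box factorization of Kaltofen and Trager [9], although the methods differ.

Section 2 proves Theorem 2. Section 3 derives Theorems 3 and 4 and Corollary 5. Section 4 proves Theorems 6 and 7.

## 2 Proof of the Main Result

We use two standard facts [7]. First, $z^i_L$ belongs to the base polytope
$$B_i=\{z\in\mathrm P(\rho_i)\mid z(V)=\rho_i(V)\}.$$
Second, the sets $X$ with $z^i_L(X)=\rho_i(X)$, called *$i$-tight*, are closed under union and intersection. We write $X+v$ for $X\cup\{v\}$ and $\chi_v$ for $\chi_{\{v\}}$.

Fix $L$, and put
$$z^i=z^i_L,\qquad \delta=z^1-z^2,\qquad \mu(v)=\min\{z^1(v),z^2(v)\}.$$
If $X$ is the set of elements preceding $v$ in $L$, then (1) gives
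$$\mu(v)=g(2\chi_X+\chi_v)-\sigma(X),\qquad z^1(v)+z^2(v)=\sigma(X+v)-\sigma(X).\tag{3}$$
Hence three evaluations determine $|\delta(v)|$. It remains to find the relative signs of the nonzero entries of $\delta$.

Call a set *tight* if it is both 1-tight and 2-tight. This is equivalent to $\sigma(X)=(z^1+z^2)(X)$, so it can be tested by one evaluation. The tight sets form a lattice containing the initial segments of $L$. They are therefore the ideals of a partial order $\preceq$ on $V$. This order, and the following way of computing it, are due to Bixby, Cunningham and Topkis [4].

**Proposition 8** *The order $\preceq$ can be computed with $O(n^2)$ evaluations. Every linear extension of it has the greedy vectors $z^1,z^2$. The connected components of its comparability graph are the components of $g$.*

*Proof.* Let $L=(v_1,\dots,v_n)$. Starting from $\{v_1,\dots,v_k\}$, examine $v_{k-1},\dots,v_1$ in turn, and delete an element whenever the remaining set is tight. An element is deleted exactly when it is maximal in the current ideal. The result is therefore $\{u\mid u\preceq v_k\}$.

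All initial segments of a linear extension are tight, which gives the second assertion. For the third, note that $U$ is a separator exactly when both $U$ and $V\setminus U$ are tight. ∎

Suppose that $u$ immediately precedes $v$ in an ordering $K$. Let $X$ be the set of elements preceding $u$, and let $K'$ arise by interchanging $u$ and $v$. Then
$$z^i_{K'}=z^i_K+\alpha_i(\chi_v-\chi_u),\qquad \alpha_i=\rho_i(X+v)-z^i_K(X+v)\ge0.\tag{4}$$

A *cover* is a pair $u\prec v$ with no element strictly between them. For each cover, fix a linear extension $K$ of $\preceq$ in which $u$ immediately precedes $v$. One is obtained by first listing the elements strictly below $v$ other than $u$, then $u$ and $v$, and then the rest. Put
$$\delta'=z^1_{K'}-z^2_{K'}=\delta+(\alpha_1-\alpha_2)(\chi_v-\chi_u).\tag{5}$$
We call the cover *expanding* if
$$|\delta'(u)|-|\delta(u)|=|\delta'(v)|-|\delta(v)|>0.\tag{6}$$
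By (3), this can be tested with a constant number of evaluations.

**Proposition 9** *Every cover $u\prec v$ has the following properties.*

(a) *$\alpha_1+\alpha_2>0$.*

(b) *If some $i$-tight set contains $v$ but not $u$, then $\alpha_i=0$.*

(c) *If the cover is expanding, then $\delta(u)\delta(v)\le0$.*

*Proof.* (a): The set $X+v$ is not an ideal, so it is not tight.

(b): If $T$ is such a set, then $X+v=(T\cup X)\cap(X+u+v)$ is $i$-tight.

(c): Suppose not. By symmetry between the factors, assume $\delta(u),\delta(v)>0$. By (5) and (6),
$$|\delta'(u)|+|\delta'(v)|>\delta(u)+\delta(v)=\delta'(u)+\delta'(v)>0.$$
Thus $\delta'(u)$ and $\delta'(v)$ have opposite signs. Using (6) again, we obtain
$$\delta(u)+\delta(v)=\bigl||\delta'(u)|-|\delta'(v)|\bigr|=|\delta(u)-\delta(v)|,$$
which is impossible. ∎

A set $S\subseteq V$ is *convex* if $u\preceq w\preceq v$ and $u,v\in S$ imply $w\in S$. It is *connected* if it induces a connected subgraph of the comparability graph. A convex connected set is connected by the covers it contains. A convex set can be written as $Y\setminus X$ for ideals $X\subseteq Y$, by taking for $Y$ the ideal it generates.

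The next proposition is the central step. In the absence of expanding covers, a single value of $g$ detects a change of sign.

**Proposition 10** *Let $X\subseteq Y$ be ideals such that $S=Y\setminus X$ is connected and no expanding cover has both ends in $S$. Then*
$$g(\chi_X+\chi_Y)=\sigma(X)+\mu(S)\tag{7}$$
*holds if and only if $\delta\ge0$ on $S$ or $\delta\le0$ on $S$.*

*Proof.* The left side is the minimum of $\rho_1(X\cup S_1)+\rho_2(X\cup S_2)$ over the partitions of $S$ into two possibly empty parts. Each partition satisfies
$$\rho_1(X\cup S_1)+\rho_2(X\cup S_2)\ge\sigma(X)+z^1(S_1)+z^2(S_2)\ge\sigma(X)+\mu(S).$$
Hence (7) holds exactly when there is a partition such that
$$X\cup S_i\text{ is $i$-tight }(i=1,2),\qquad \delta\le0\text{ on }S_1,\qquad\delta\ge0\text{ on }S_2.\tag{8}$$
If $\delta$ does not take both signs on $S$, then $(S,\emptyset)$ or $(\emptyset,S)$ satisfies (8).

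Suppose now that $\delta$ takes both signs on $S$ and that (8) holds. Both parts are nonempty, so some cover $u\prec v$ has one end in each. By symmetry between the factors, assume $v\in S_1$ and $u\in S_2$. Proposition 9(a) and (b) give $\alpha_1=0<\alpha_2$. Therefore
$$\delta'(u)=\delta(u)+\alpha_2,\qquad\delta'(v)=\delta(v)-\alpha_2.$$
Since $\delta(u)\ge0\ge\delta(v)$, the cover is expanding, a contradiction. ∎

To use this test, we isolate two nonzero entries.

**Proposition 11** *Suppose that $V$ is connected under $\preceq$, and that $N\subseteq V$ is partitioned into at least two classes. One can find in polynomial time a convex connected set $S$ such that $S\cap N$ consists of exactly two elements, lying in different classes.*

*Proof.* We maintain a convex connected set $S$ meeting at least two classes, starting with $V$.

Choose $u,v\in S\cap N$ in different classes and a shortest path between them in the comparability graph of $S$. Only consecutive elements of this path are comparable. Replace $S$ by
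$$\{w\mid a\preceq w\preceq b\text{ for some }a,b\text{ on the path}\}.$$
This is a convex subset of the old $S$. Each of its elements is on the path or lies between two consecutive elements of the path. In particular, it is connected. If $S\cap N=\{u,v\}$, we stop.

Otherwise take a third element $w\in S\cap N$. By symmetry, assume that its class differs from that of $u$. The end $v$ is comparable with only one other element of the path. It is thus maximal or minimal in the path, and hence in $S$. So $S\setminus\{v\}$ is convex. It is connected, because every element off the path is comparable with two elements of the path. It also contains $u$ and $w$. We repeat with the smaller set $S\setminus\{v\}$. ∎

**Proof of Theorem 2.** By (3), it suffices to compute $\delta$ up to a global sign. Compute $\preceq$, the support $N$ of $\delta$, and all expanding covers. This takes $O(n^2)$ evaluations. There are two cases.

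(i) Some expanding cover $u\prec v$ has an end outside $N$. By (5) and (6), the support of $\delta'$ is $N\cup\{u,v\}$, which is larger than $N$. We compute $\pm\delta'$ by a recursive call for $K'$. The vectors $\delta$ and $\delta'$ agree outside $\{u,v\}$. One of $\delta(u),\delta(v)$ is known to be zero, and the other equals $\delta'(u)+\delta'(v)$. This determines $\pm\delta$.

(ii) Every expanding cover has both ends in $N$. We maintain a partition of $N$ into classes within which the relative signs are known, starting from singletons. While there are at least two classes, Propositions 8 and 11 provide a convex connected set $S$ with $S\cap N=\{u,v\}$, where $u$ and $v$ lie in different classes.

If $u$ and $v$ form an expanding cover, their signs are opposite by Proposition 9(c). Otherwise $S$ contains no expanding cover, and Proposition 10 decides whether their signs agree. In either event we merge the two classes. Fewer than $n$ merges determine $\pm\delta$.

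Case (i) makes one recursive call and occurs at most $n$ times. The total number of evaluations is therefore $O(n^3)$.

If $\rho_1(V)<\rho_2(V)$, the two greedy vectors are distinguished by their coordinate sums. An ordering that begins with the elements of $X$ then gives $\rho_i(X)=z^i_L(X)$. The computation uses only $g$, so every deconvolution yields the same two functions. ∎

## 3 Applications

We first classify the deconvolutions and then turn to minimization.

**Proof of Theorem 3.** Let $(\rho_1',\rho_2')$ be a deconvolution of $g$. By Theorem 2, it agrees on each maximal chain with $(\rho_1,\rho_2)$ or with $(\rho_2,\rho_1)$. It thus arises by interchanging values on a set $\mathcal W$ of vertices of $\Gamma$, and comparable vertices are both in $\mathcal W$ or both outside it.

Suppose that vertices $P,Q$ satisfy (2) and exactly one of them is in $\mathcal W$. Neither $P\cap Q$ nor $P\cup Q$ is a vertex, since each is comparable with both $P$ and $Q$. If $Q\in\mathcal W$, then (2) contradicts the submodularity of $\rho_1'$. If $P\in\mathcal W$, it contradicts that of $\rho_2'$. Hence $\mathcal W$ is a union of components.

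Conversely, let $(\rho'_1,\rho'_2)$ arise from a union $\mathcal W$ of components. Call a pair of sets $P,Q$ *mixed* if both are vertices and exactly one is in $\mathcal W$.

If the pair is not mixed, the vertices among $P,Q,P\cap Q,P\cup Q$ are all in $\mathcal W$ or all outside it. The submodular inequalities for $P,Q$ are then preserved. So is the contribution
$$\min\{\rho_1(P)+\rho_2(Q),\ \rho_2(P)+\rho_1(Q)\}$$
of this pair to (1).

If the pair is mixed, neither $P\cap Q$ nor $P\cup Q$ is a vertex. Let $s$ be the right side of (2). We have $\rho_i(P)+\rho_j(Q)\ge s$ for all $i,j$: by submodularity when $i=j$, and by nonadjacency when $i\ne j$. This gives the submodular inequalities for $\rho_1'$ and $\rho_2'$. It also shows that the pair may be omitted from (1), both before and after the interchange, since the pair $P\cap Q,P\cup Q$ contributes $s$.

Thus $\rho'_1$ and $\rho'_2$ are submodular and have convolution $g$. ∎

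For minimization we use the Lovász extensions
$$\varphi_i(x)=\max_{z\in B_i}\langle z,x\rangle=\int_0^1\rho_i(\{v\mid x(v)>\theta\})\,d\theta\qquad(x\in[0,1]^V).\tag{9}$$
An ordering $L$ *fits* $x$ if $x$ is nonincreasing along $L$. In that case $\varphi_i(x)=\langle z^i_L,x\rangle$ (see [7]). By (9), $\min\varphi_i=\min\rho_i$, and the support of any minimizer of $\varphi_i$ minimizes $\rho_i$.

Theorem 2 supplies a subgradient of each $\varphi_i$, but does not say which is which. We try to carry the labels along a segment. When this fails, we obtain a subgradient common to both functions.

**Proposition 12** *Let $g$ be connected. Suppose we are given $x,y\in[0,1]^V$, an ordering $L$ fitting $x$, and the ordered pair $(z^i_L,z^{3-i}_L)$, where $i$ is unknown. With polynomially many evaluations and arithmetic operations, we can find one of the following:*

(a) *the vector $z^i_K$ for an ordering $K$ fitting $y$;*

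(b) *a point $w$ on the segment $[x,y]$ and a vector $c\in B_1\cap B_2$ with $\langle c,w\rangle=\varphi_1(w)=\varphi_2(w)$.*

*Proof.* We maintain a point $w\in[x,y]$, an ordering $K$ fitting $w$, and the pair $(z^i_K,z^{3-i}_K)$. Initially $w=x$ and $K=L$. If $K$ fits $y$, we have (a).

Otherwise move $w$ toward $y$ as far as $K$ continues to fit. Then some $u$ immediately precedes some $v$ in $K$, with $w(u)=w(v)$ and $y(u)<y(v)$. Interchange them to get $K'$, which also fits $w$. Compute the two greedy vectors of $K'$ by Theorem 2.

There are two ways to match the old vectors with the new ones. Call a matching *admissible* if it moves each vector by a nonnegative multiple of $e=\chi_v-\chi_u$. The true matching is admissible by (4). If the other is not, we know $(z^i_{K'},z^{3-i}_{K'})$ and continue with $K'$.

If both matchings are admissible, all four vectors lie on one line of direction $e$. Along this line, both old vectors weakly precede both new ones. Let $c$ be the earlier of the new vectors. Then $c$ lies on the segment $[z^j_K,z^j_{K'}]$ for both $j=1$ and $j=2$. Since $K$ and $K'$ fit $w$, we have (b).

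Each interchange removes an inversion with respect to $y$, so there are at most $\binom n2$ steps. ∎

We need the following form of the ellipsoid method. It combines two known theorems.

**Proposition 13 ([6, 8])** *There is a deterministic strongly polynomial procedure $\mathcal E$ with the following behavior. It proposes points $x_1,x_2,\dots\in[0,1]^V$ and receives an arbitrary rational vector $c_k$ in reply to $x_k$. The number of proposals and their encoding lengths are polynomial in $n$. When it halts, no $q\in\{0,1\}^V$ satisfies*
$$\langle c_k,q\rangle<\langle c_k,x_k\rangle\quad\text{for all }k.\tag{10}$$

*Proof.* By [8, Theorem 6.4.1], a point of a nonempty rational polyhedron given by a strong separation oracle can be found in time polynomial in its dimension and facet complexity. Here the length of each answer must be polynomially bounded in the length of the query.

By [6], given $c\in\mathbf Q^V$ and a positive integer $R$, one can compute an integer vector $\bar c$ such that $\langle\bar c,b\rangle$ and $\langle c,b\rangle$ have the same sign for all integer $b$ with $\|b\|_1<R$. The length of $\bar c$ and the number of arithmetic operations are polynomial in $n$ and $\log R$, and intermediate numbers have length polynomial in that of the input.

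Run the first algorithm with the facet complexity bound for a single point of $\{0,1\}^V$. Answer a query outside the cube by a violated bound. Propose each query $x_k$ inside the cube, and answer it by $\bar c_k$ with $R=nD+1$, where $D$ is the least common denominator of $x_k$. If the algorithm outputs a point of the cube, make this point a final proposal. Stop if the time bound is exceeded or the algorithm cannot continue.

Suppose that $q$ satisfies (10). Taking $b=D(q-x_k)$ shows that all answers are valid separations for the polyhedron $\{q\}$. The algorithm therefore outputs $q$, and (10) fails for the final proposal. ∎

**Proof of Theorem 4.** By Proposition 8, we may assume that $g$ is connected. The algorithm has one outer run of $\mathcal E$ and several inner runs, and it records certain points.

When the outer run proposes $x$, choose an ordering $L$ fitting $x$ and compute its two greedy vectors. For each of the two ways to order them, perform an inner run of $\mathcal E$. Thus one inner run belongs to $i=1$ and the other to $i=2$, although we do not know which. When an inner run proposes $y$, apply Proposition 12 to $x$, $y$ and the ordered pair of that run.

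- In case (a), record $y$ and reply to the inner run with $z^i_K$.
- In case (b), record $w$. If $\langle c,w\rangle\le\langle c,y\rangle$, reply to the inner run with $c$. Otherwise $\langle c,w\rangle\le\langle c,x\rangle$, because $w\in[x,y]$. Then abandon the inner runs for $x$ and reply to the outer run with $c$.

Stop when the outer run halts, or when both inner runs for some $x$ halt without being abandoned. Let $\mathcal F$ be the family of supports of the recorded points.

We claim that $\mathcal F$ contains a minimizer of each $\rho_i$. Suppose that this fails for some $i$, and let $q$ be the characteristic vector of a minimizer of $\rho_i$. Then $\varphi_i(q)<\varphi_i(w)$ for every recorded point $w$.

Consider a proposal $t$, made by the outer run or by an inner run belonging to $i$, and its reply $c$. By construction, $c\in B_i$ and some recorded point $w$ satisfies $\varphi_i(w)=\langle c,w\rangle\le\langle c,t\rangle$. Hence
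$$\langle c,q\rangle\le\varphi_i(q)<\varphi_i(w)\le\langle c,t\rangle.$$
One of these runs has halted without being abandoned. This contradicts Proposition 13 and proves the claim.

If $X_i$ minimizes $\rho_i$ for $i=1,2$, then
$$g(\chi_{X_1}+\chi_{X_2})=\min\rho_1+\min\rho_2=\min g.$$
We therefore return the best of the points $\chi_X+\chi_Y$ with $X,Y\in\mathcal F$.

The numbers of evaluations and arithmetic operations are polynomial in $n$. Every reply is a greedy vector, whose entries are differences of two values of $g$ by (3). Every point $w$ is determined by $x$, $y$ and one equation $w(u)=w(v)$. So all numbers have polynomial length. ∎

**Proof of Corollary 5.** For rational $x$, the function $g(p)-\langle x,p\rangle$ is the convolution of the submodular functions $\rho_i(X)-x(X)$. Each of these has minimum at most zero. Hence $x\in\mathrm P(\rho_1)\cap\mathrm P(\rho_2)$ exactly when $\langle x,p\rangle\le g(p)$ for all $p\in\{0,1,2\}^V$. Theorem 4 either confirms these inequalities or finds a violated one. The assertion follows from the polynomial equivalence of separation and optimization [8, Theorem 6.4.9]. ∎

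## 4 Limits of Deconvolution

For Theorem 6, we arrange that the relative sign of $\rho_1-\rho_2$ at two sets can be learned only along a very long path.

**Proof of Theorem 6.** Let $n=2m$ and $V=\{1,\dots,m\}\times\{0,1\}$. Associate with $x\in\{0,1\}^m$ the set $\{(j,x_j)\mid 1\le j\le m\}$. List these sets along a Hamiltonian path of the $m$-cube, and insert between each two consecutive sets their union. This gives distinct sets $Z_0,\dots,Z_r$ with $r=2^{m+1}-2$. Two of them are comparable exactly when they are consecutive.

For $\varepsilon\in\{\pm1\}^{r+1}$, put $d(Z_k)=\varepsilon_k$ and $d=0$ elsewhere. Define
$$h(X)=2|X|(n-|X|),\qquad \rho_1=h+d,\qquad\rho_2=h-d.$$
For incomparable $P,Q$,
$$h(P)+h(Q)-h(P\cap Q)-h(P\cup Q)=4|P\setminus Q|\,|Q\setminus P|\ge4.$$
Thus both $\rho_i$ are submodular, and no incomparable pair attains the minimum in (1). Consequently,
$$g(\chi_X+\chi_Y)=h(X)+h(Y)-|d(X)-d(Y)|\qquad(X\subseteq Y).\tag{11}$$
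We have $\rho_1(V)=\rho_2(V)=0$, and $g$ is connected because $\sigma=2h$. The graph $\Gamma$ is connected, so the deconvolution is unique up to order by Theorem 3.

Choose $\varepsilon$ uniformly at random. The $r$ products $\varepsilon_{k-1}\varepsilon_k$ are independent uniform signs, and by (11) each evaluation reveals at most one of them. A correct answer for $Z=Z_0$ and $Z'=Z_r$ determines their product $\varepsilon_0\varepsilon_r$. With fewer than $r$ evaluations, the probability of success is at most $1/2$. ∎

For Theorem 7, we use a function of two variables that has essentially different deconvolutions once a factor may have side length two. Many copies are combined through a hidden random partition, a device familiar from submodular maximization [5].

We use the following facts [12, Chapter 7]. A univariate convex function of one variable, or of the difference of two variables, is L$^\natural$-convex. Sums and partial minimization preserve L$^\natural$-convexity, provided the result is finite somewhere and never $-\infty$. In particular, so does convolution with a separable convex function.

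**Proof of Theorem 7.** We begin with (b). Let $(s,t)$ range over the three *states* with $1\ge s\ge t\ge0$, and write $a^+=\max\{a,0\}$. For $x=(x_1,x_2)$, define
$$
\begin{aligned}
\gamma_1(s,t,x)&=2|x_1-s|+2|x_2-t| &&(x\in\{0,1\}^2),\\
\gamma_2(s,t,x)&=2|x_1-t|+2|x_2-s| &&(x\in\{0,1\}^2),\\
\gamma_3(s,t,x)&=\min_{u\in\mathbf Z,\ s\le u\le t+1}\ \sum_{l=1}^2\bigl(|x_l-u|+(x_l-t-1)^++(s-x_l)^+\bigr) &&(x\in\{0,1,2\}^2).
\end{aligned}
$$
Let $\beta_1(x)=\beta_2(x)=|x_1-x_2|$ on $\{0,1\}^2$, and let $\beta_3(0,0)=0$. All these functions are $+\infty$ elsewhere, and all are L$^\natural$-convex.

Direct calculation gives the convolutions $\gamma_k(s,t,\cdot)\Box\beta_k$ in the table below. In the states $(0,0)$ and $(1,1)$ they do not depend on $k$, and we call them $a_0$ and $a_1$. In the state $(1,0)$ we call them $c_k$.

| $x_1x_2$ | 00 | 10 | 01 | 11 | 20 | 02 | 21 | 12 | 22 |
|---|---|---|---|---|---|---|---|---|---|
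| $a_0$ | 0 | 1 | 1 | 0 | 3 | 3 | 2 | 2 | 4 |
| $a_1$ | 4 | 2 | 2 | 0 | 3 | 3 | 1 | 1 | 0 |
| $c_1$ | 2 | 0 | 3 | 1 | 1 | 5 | 0 | 3 | 2 |
| $c_2$ | 2 | 3 | 0 | 1 | 5 | 1 | 3 | 0 | 2 |
| $c_3$ | 4 | 2 | 2 | 0 | 4 | 4 | 2 | 2 | 4 |
| $2(c_1+c_2+c_3)-3(a_0+a_1)$ | 4 | 1 | 1 | 4 | 2 | 2 | 1 | 1 | 4 |

Let $n=2m$ and divide $p$ into pairs $p^1,\dots,p^m$. For $\tau\in\{1,2,3\}^m$, put
$$g_1(p)=\min_{(s,t)}\Bigl(t-s+\sum_j\gamma_{\tau_j}(s,t,p^j)\Bigr),\qquad g_2(p)=\sum_j\beta_{\tau_j}(p^j).$$
These functions are L$^\natural$-convex, and their domains are boxes with sum $\{0,1,2\}^V$. Their convolution is
$$G_\tau(p)=\min\Bigl\{G(p),\ \sum_jc_{\tau_j}(p^j)-1\Bigr\},\qquad G(p)=\min\Bigl\{\sum_ja_0(p^j),\ \sum_ja_1(p^j)\Bigr\}.$$
The function $G$ is nonnegative and independent of $\tau$, whereas $\min G_\tau=-1$.

Choose $\tau$ uniformly at random and fix $p\in\{0,1,2\}^V$. The variables
$$\Delta_j=c_{\tau_j}(p^j)-\tfrac12\bigl(a_0(p^j)+a_1(p^j)\bigr)$$
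are independent. By the table, each has mean at least $1/6$ and lies in an interval of length at most $4$. If $G_\tau(p)\ne G(p)$, then $\sum_j\Delta_j<1\le m/12$. Hoeffding's inequality gives
$$\Pr[G_\tau(p)\ne G(p)]\le\exp\Bigl(-\frac{2(m/12)^2}{16m}\Bigr)=e^{-n/2304}.$$

Fix the random choices of an algorithm that makes at most $T$ evaluations, and run it with the answers of $G$. Its queries and its output are then independent of $\tau$. Except with probability at most $(T+1)e^{-n/2304}$, the functions $G_\tau$ and $G$ agree at all these points. When they agree, the algorithm behaves identically on $G_\tau$ and returns a point of nonnegative value. Success with probability $1/2$ therefore requires $T+1\ge\frac12e^{n/2304}$.

For (a), assume by symmetry that $k_1\ge2$. Convolve each $g_i$ with the function $q\mapsto 2q(V)$ on the box that enlarges its domain to $\{0,\dots,k_i\}^V$. This is possible because the sides of $\mathrm{dom}\,g_1$ are at most two and those of $\mathrm{dom}\,g_2$ are at most one.

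By the table, a unit change in one coordinate changes $G_\tau$ by at most $2$. The new convolution is therefore
$$G_\tau(\bar p)+2\sum_v(p(v)-2)^+,\qquad \bar p(v)=\min\{p(v),2\},$$
on $\{0,\dots,k_1+k_2\}^V$. Each of its values costs one evaluation of $G_\tau$, and each of its minimizers minimizes $G_\tau$. The same lower bound follows. ∎
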